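# Sharp overshoot bounds for weak feedback interconnections of incrementally exponentially stable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arkhis and Efimov gave conditions under which a weak interconnection of two globally incrementally exponentially stable systems satisfies a global incremental estimate whose overshoot depends on the initial states. We show that this dependence cannot be removed, and we find its worst-case size. Let each subsystem have overshoot $K>1$, rate $\lambda$, a bounded solution and second derivatives bounded by $H$, and let the coupling have a small Lipschitz constant $\rho$. The logarithm of the worst overshoot on a ball of large radius $r$ is then $K\sqrt{(K-1)H\rho r}/\lambda$, up to absolute constant factors. If the subsystems are also $L$-Lipschitz, $L>\lambda$, the worst overshoot at a decay rate $\alpha<\lambda$ grows polynomially, with an exponent that tends to $(L+\alpha)/\lambda$ as $\rho\to0$. Both lower bounds use smooth autonomous subsystems and linear couplings. We also give a three-dimensional cubic example that loses global incremental exponential stability at all positive gains.

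## I. Introduction

Incremental exponential stability (IES) requires the distance between any two solutions to decay exponentially, after an overshoot by at most a fixed factor [4], [7], [8]. One way to certify it is a uniformly negative logarithmic norm of the Jacobian. This certificate survives weak Lipschitz interconnections on the whole state space [5]. A more general way uses a state-dependent metric, or Finsler Lyapunov function [3], [7].

Arkhis and Efimov [1] studied interconnections of systems of the second kind. For small gains they obtain IES on compact connected forward invariant sets. Assuming also a globally Lipschitz vector field and ultimate boundedness, they obtain a global property that they call weak IES (WIES) [1, Theorem 3]. Its rate is uniform, but its overshoot depends on the initial states. That overshoot comes from applying Grönwall's inequality until the solutions enter a compact set. This step ignores the incremental stability of the subsystems, so one may suspect that it is wasteful, or even that global IES holds.

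The closest negative result we know is due to Duvall and Sontag [6]. They show that a periodic input can create an unstable periodic solution in a globally exponentially stable system, and that a constant input can invalidate a state-dependent contraction metric. We borrow their device of cancelling the drift along a chosen curve. Their inputs are external and persistent. Here the input is produced by a second stable system, through a gain that may be arbitrarily small.

This paper proves the following.

1. A bound on second derivatives gives global WIES, without Lyapunov functions or a global Lipschitz condition on the subsystems. The overshoot obeys a square-root law (Theorem 1).
2. The exponent in this law has the right order in the radius, the gain, the second-derivative bound, the rate and the subsystem overshoot (Theorem 2).
3. Under all the hypotheses of [1, Theorem 3], WIES cannot be replaced by IES. The Grönwall step gives the optimal exponent in the limit of small gains (Theorem 3).
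4. Global IES does hold for two autonomous scalar subsystems with weak linear coupling, if both are globally Lipschitz or both are polynomial (Theorem 4). It fails for a three-dimensional variant of the FitzHugh–Nagumo example of [1] (Theorem 5).

**Notation**

- $|\cdot|$ denotes the Euclidean norm and the induced norms of linear and bilinear maps. We write $\langle w\rangle=\sqrt{1+|w|^2}$.
- $D$ is differentiation in the state, and $D^+$ is the upper right Dini derivative in time.
- A matrix is Metzler if its off-diagonal entries are nonnegative. Linear systems with Metzler matrices preserve the componentwise order.
- $c$ and $C$ are positive constants that may change from line to line.

## II. Preliminaries

We study the interconnection of [1],

$$\dot x=f_1(t,x)+\rho_1g_1(y),\qquad \dot y=f_2(t,y)+\rho_2g_2(x),\tag{1}$$

with $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $\rho_1,\rho_2\ge0$. The maps $f_i,Df_i,D^2f_i$ are continuous and the $g_i$ are $\mathcal C^1$. Put

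$$z=(x,y),\quad F=(f_1,f_2),\quad G(z)=(\rho_1g_1(y),\rho_2g_2(x)),\quad \rho=\max(\rho_1,\rho_2).$$

Let $\phi_{t_0}(t,z)$ and $\psi_{t_0}(t,z)$ be the flows of (1) and of $\dot z=F(t,z)$.

### A. Incremental stability and overshoot

**Definition 1.** A forward complete system is *$(K,\lambda)$-IES* if its flow from time $t_0$ to time $t$ is globally $Ke^{-\lambda(t-t_0)}$-Lipschitz for all $t\ge t_0$. It is *globally IES* if this holds for some $K$ and some $\lambda>0$. The *overshoot* of (1) at rate $\alpha\ge0$ is

$$\Gamma_\alpha(r)=\sup\{e^{\alpha(t-t_0)}|D\phi_{t_0}(t,z)|:\ |z|\le r,\ t\ge t_0\}.$$

Since balls are convex, $\Gamma_\alpha(r)$ is the least constant such that

$$|\phi_{t_0}(t,z_1)-\phi_{t_0}(t,z_2)|\le\Gamma_\alpha(r)e^{-\alpha(t-t_0)}|z_1-z_2|\qquad(|z_1|,|z_2|\le r).$$

Thus (1) is globally WIES in the sense of [1] exactly when $\Gamma_\alpha$ is finite-valued for some $\alpha>0$. It is globally IES exactly when some such $\Gamma_\alpha$ is bounded. Note that $\Gamma_\alpha\ge\Gamma_0$.

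### B. Nonlinear variation of constants

Let $z(\cdot)$ solve (1). Differentiating $\psi_s(t,z(s))$ in $s$ gives Alekseev's formula [2]:

$$\psi_\tau(t,z(\tau))=\psi_0(t,z(0))+\int_0^\tau D\psi_s(t,z(s))\,G(z(s))\,ds,\qquad 0\le\tau\le t.\tag{2}$$

## III. Problem statement

We ask how fast $\Gamma_\alpha(r)$ can grow with $r$ when the gains are small and fixed. Let $K>1$, $\lambda,H>0$ and $q\ge0$.

**Assumption 1.** Both isolated subsystems are $(K,\lambda)$-IES, and $|Dg_i|\le1$. The system $\dot z=F(t,z)$ has a solution $\bar z=(\bar x,\bar y)$ that is bounded on $\mathbb R$.

The last condition is automatic for autonomous subsystems, which have equilibria by the contraction principle. Fix $b\ge1$ that bounds $|\bar z(t)|$ and $|(g_1(\bar y(t)),g_2(\bar x(t)))|$.

**Assumption 2.** $|D^2f_i(t,\xi)|\le H(1+|\xi|)^q$ for $i=1,2$ and all $t,\xi$.

The product field $F$ satisfies the same IES and second-derivative bounds, and $|DG|\le\rho$. The answer will be expressed through

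$$E_\rho(r)=\frac1\lambda\sqrt{K(K-1)\,H\rho\,(Kr)^{q+1}}.$$

## IV. Main results

We begin with the upper bounds. One construction then gives both lower bounds. The last theorem of the section treats scalar subsystems.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $0<\alpha<\lambda$. For all sufficiently small $\rho>0$, system (1) is globally WIES, and*

$$\Gamma_\alpha(r)\le K\exp\big(16\,E_\rho(r+b)\big)\qquad(r>0).\tag{3}$$

*If also $|Df_i|\le L$, then for the same gains*

$$\Gamma_\alpha(r)\le C\,r^{(L+\rho+\alpha)/(\lambda-K\rho)}\qquad(r\ge1).\tag{4}$$

*Proof.* The assumptions are invariant under time shifts, so take $t_0=0$. Let $|z(0)|\le r$ and $K\rho\le\lambda/2$, and put $\lambda_\rho=\lambda-K\rho$.

*Step 1: size of the solutions.* By (2), for $0\le\tau\le t$,

$$|\psi_\tau(t,z(\tau))-\bar z(t)|\le \Delta(t):=K(r+b)e^{-\lambda t}+K\rho\int_0^te^{-\lambda(t-s)}\big(|z(s)-\bar z(s)|+b\big)ds.$$

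Taking $\tau=t$ gives $\dot\Delta\le-\lambda_\rho\Delta+K\rho b$. Hence $\Delta(t)\le K(r+b)e^{-\lambda_\rho t}+b$, and (1) is forward complete. With $R(t)=K(r+b)e^{-\lambda_\rho t}+3b$, we obtain

$$1+|\psi_\tau(t,z(\tau))|\le R(t),\qquad |G(z(\tau))|\le\rho R(\tau),\qquad e^{-\lambda(t-\tau)}R(\tau)\le R(t).\tag{5}$$

*Step 2: switching the coupling off at time $\tau$.* Let $\delta z$ solve the variational equation of (1) along $z(\cdot)$, and set

$$p(t,\tau)=e^{\lambda t}D\psi_\tau(t,z(\tau))\,\delta z(\tau).$$

Differentiating (2) with respect to $z(0)$ shows that

$$e^{-\lambda t}\partial_\tau p(t,\tau)=D^2\psi_\tau(t,z)[G,\delta z]+D\psi_\tau(t,z)\,DG\,\delta z,$$

where $z,G,DG,\delta z$ are evaluated at time $\tau$. The second variational equation gives

$$D^2\psi_\tau(t,z)[G,\delta z]=\int_\tau^tD\psi_s(t,\psi_\tau(s,z))\,D^2F(s,\psi_\tau(s,z))\big[D\psi_\tau(s,z)G,\ e^{-\lambda s}p(s,\tau)\big]ds.$$

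Define the nonincreasing function $\mu(s)=\sqrt{K(K-1)H\rho R(s)^{q+1}}$. By (5),

$$|\partial_\tau p(t,\tau)|\le\frac K{K-1}\int_\tau^t\mu(s)^2|p(s,\tau)|\,ds+K\rho\,|p(\tau,\tau)|.\tag{6}$$

*Step 3: an adapted norm.* Put $M(t)=\int_0^t\mu$ and

$$N(\tau)=\sup_{t\ge\tau}e^{-M(t)}|p(t,\tau)|.$$

Since $|p(t,\tau)|\le K|p(\tau,\tau)|$, only times with $e^{M(t)-M(\tau)}\le K$ matter. As $\inf\mu>0$, the supremum is attained at such a time, and $N$ is continuous. At this maximizing $t$, (6) yields

$$e^{-M(t)}|\partial_\tau p(t,\tau)|\le\Big(\frac{K\mu(\tau)}{K-1}\big(1-e^{M(\tau)-M(t)}\big)+K\rho\Big)N(\tau)\le(\mu(\tau)+K\rho)N(\tau).$$

For $\tau'<\tau$ we have $N(\tau')\ge e^{-M(t)}|p(t,\tau')|$. So the upper left Dini derivative of $N$ is at most $(\mu+K\rho)N$. Since $N(0)\le K|\delta z(0)|$ and $N(t)\ge e^{\lambda t-M(t)}|\delta z(t)|$, it follows that

$$|\delta z(t)|\le K\,e^{2M(t)-\lambda_\rho t}\,|\delta z(0)|.\tag{7}$$

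*Step 4: integration.* Let $\theta=(q+1)/2$. Then $R(t)^\theta\le2(K(r+b))^\theta e^{-\theta\lambda_\rho t}+C$ and $\theta\lambda_\rho\ge\lambda/4$. Therefore

$$2M(t)\le16E_\rho(r+b)+C\sqrt\rho\,t,$$

with $C$ independent of $r$ and $\rho$. This proves (3) once $\lambda_\rho-C\sqrt\rho\ge\alpha$.

For (4), let $T=\lambda_\rho^{-1}\ln(K(r+b))$. By (5), $|z(T)|\le3b$. Grönwall's inequality on $[0,T]$, as in [1], gives $\Gamma_\alpha(r)\le e^{(L+\rho+\alpha)T}\Gamma_\alpha(3b)$. ∎

The lower bounds rest on the following mechanism. A subsystem may have a thin region of strong expansion and still be IES, provided that a drift carries solutions across that region quickly. We arrange for the drift to decay exactly as the other subsystem does. For every positive gain, suitable initial states then cancel the drift and hold a solution inside the region. The next definition describes the region after rescaling.

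**Definition 2.** A *profile* is a smooth map $P:\mathbb R^k\to\mathbb R^k$, together with an invertible matrix $S$ and a smooth bounded function $h:\mathbb R^k\to\mathbb R$, such that:

- **(P1)** $P$ is a finite sum of maps, each depending on one coordinate and having a compactly supported derivative in that coordinate.
- **(P2)** $h_*:=\sup_s|s\cdot\nabla h(s)|$ is finite, and for all $s,\zeta$,
$$(S\,DP(s)\zeta)\cdot S\zeta+(\nabla h(s)\cdot P(s))\,|S\zeta|^2\le0.$$
- **(P3)** $P(0)$ is a nonnegative unit vector. The matrix $DP(0)$ is Metzler and has a nonnegative eigenvector with eigenvalue $\nu>0$.

We write $K_P=|S||S^{-1}|e^{\sup h-\inf h}$ and $H_P=\sup|D^2P|$.

For example, let $\varphi\in\mathcal C_c^\infty(\mathbb R)$ satisfy $\varphi(0)=0<\varphi'(0)$. For small $\varepsilon>0$,

$$P=1+\varepsilon\varphi,\qquad S=1,\qquad h=-\ln P\tag{8}$$

is a scalar profile with $K_P=1+O(\varepsilon)$, $h_*=O(\varepsilon)$ and $\nu=\varepsilon\varphi'(0)$. Scalar weights of this type also occur in the examples of [1] and [6].

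**Lemma 1.** *For every $K>1$ there is a profile with $k\le2$, $K_P<K$, $h_*\le\frac12$ and $\nu^2\ge cK(K-1)H_P$, where $c>0$ is absolute.*

*Proof.* Fix $\varphi$ supported in $[-1,1]$ with $\varphi(0)=0$ and $\varphi'(0)=1$. For $K<7$, use (8) with $\varepsilon$ a small absolute multiple of $K-1$. Then $\nu^2/H_P=\varepsilon/\sup|\varphi''|$, which suffices.

For $K\ge7$, put $\kappa=K/7$. Choose a smooth, odd, nondecreasing function $\sigma$ that is the identity on $[-1,1]$, has compactly supported derivative, and satisfies $|\sigma''|\le\kappa^{-3}$. A dilation of a fixed saturation will do. Set

$$P(s)=\begin{pmatrix}\kappa\,\sigma(\kappa s_2)\\1+\varepsilon\varphi(s_1)-\sigma(\kappa s_2)\end{pmatrix},\qquad S=\begin{pmatrix}1&\kappa\\0&\kappa\end{pmatrix},$$

where $0<\varepsilon\le1$ and $|\varepsilon\varphi|\le\frac14$. Then (P1) holds, $H_P$ is bounded by an absolute constant, and $|S||S^{-1}|\le3\kappa$. Property (P3) holds with

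$$P(0)=\begin{pmatrix}0\\1\end{pmatrix},\qquad DP(0)=\begin{pmatrix}0&\kappa^2\\\varepsilon&-\kappa\end{pmatrix},\qquad\nu=\frac\kappa2\big(\sqrt{1+4\varepsilon}-1\big)\ge\frac{\kappa\varepsilon}2.$$

Writing $u=S\zeta$ and $p=\kappa s_2$, we compute

$$(S\,DP(s)\zeta)\cdot S\zeta=\kappa\varepsilon\varphi'(s_1)(u_1^2-u_2^2)-\kappa\sigma'(p)u_2^2\le\kappa\varepsilon|\varphi'(s_1)||u|^2.\tag{9}$$

Fix a smooth, odd, nondecreasing $\gamma$ with $\gamma'(0)>0$ and $\gamma=1$ on $[\frac12,\infty)$. Let $\vartheta=2+\tanh$ and $h(s)=-C_0\varepsilon\,\vartheta(s_1)\gamma(p)$. Then

$$-\frac{\nabla h\cdot P}{C_0\varepsilon\kappa}=\vartheta'\gamma\sigma+\vartheta\gamma'(1+\varepsilon\varphi-\sigma)\ge\vartheta'(s_1)|\gamma(p)|\min(|p|,1)+\tfrac14\gamma'(p).$$

The right side is nonnegative, and for $|s_1|\le1$ it exceeds an absolute positive constant. By (9), property (P2) holds for a large absolute $C_0$.

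Finally, $h_*$ and $\sup|h|$ are at most $C\varepsilon$, uniformly in $\kappa$. A small absolute $\varepsilon$ therefore gives $h_*\le\frac12$, $K_P\le6\kappa<K$ and $\nu^2/H_P\ge cK^2$. ∎

Given a profile, define the first subsystem, with state $x=(\xi,w)$ and a parameter $\eta>0$, by

$$\dot\xi=-\beta\xi+\eta\,a(w)\,P\big(\xi/\ell(w)\big),\qquad\dot w=Bw.\tag{10}$$

We require the following of the data.

- $|e^{Bt}|\le K_Be^{-\lambda t}$ for $t\ge0$.
- The functions $a\ge0$ and $\ell>0$ are smooth, and $|\nabla a|$, $|D^2a|$, $(1+a)|\nabla\ln\ell|$ and $a|D^2\ln\ell|$ are bounded.
- $|\nabla\ln\ell(w)\cdot Bw|\le\ell_*$ for a constant $\ell_*$, and $\beta>0$ satisfies $\beta':=\beta-h_*(\beta+\ell_*)>\lambda$.

The second subsystem and the couplings are linear, with $A$ Metzler:

$$f_2(y)=Ay,\qquad g_1(y)=(-y_1P(0),\,0),\qquad g_2(x)=(-\xi_1,0,\dots,0).\tag{11}$$

Note that $|Dg_i|=1$. Put $\omega=\eta a/\ell$.

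**Lemma 2.** *The following hold with a constant $C$ that does not depend on $\eta$ and is unchanged when $\ell$ is multiplied by a positive constant.*

1. *System (10) is $(\max(K_P,K_B)+C\eta,\ \lambda)$-IES.*
2. *$|\partial\dot\xi/\partial w|\le C\eta$, and $|D^2f_1|\le H_P\,\eta a/\ell^2+C\eta(1+1/\ell)$.*
3. *Suppose that $\dot w=Bw$, $\dot y=Ay$ and $\eta a(w)=\rho_1y_1$ on $[0,T]$. Then for every $\rho_2\ge0$, the curve $z=(0,w,y)$ solves (1) on $[0,T]$, and*
$$|D\phi_0(T,z(0))|\ge\exp\int_0^T(\nu\omega-\beta)\,dt.$$

*Proof.* Put $s=\xi/\ell$. By (P1), the quantities $P$, $DP$, $DP(s)s$, $D^2P(s)[s,\cdot]$ and $D^2P(s)[s,s]$ are bounded. We have

$$\frac{\partial\dot\xi}{\partial\xi}=-\beta I+\omega DP(s),\qquad\frac{\partial\dot\xi}{\partial w}=\eta P(s)\nabla a^\top-\eta a\,DP(s)s\,(\nabla\ln\ell)^\top.$$

Differentiate once more, using $\partial s/\partial w=-s(\nabla\ln\ell)^\top$. The $\xi\xi$, $\xi w$ and $ww$ blocks are bounded by $H_P\eta a/\ell^2$, $C\eta/\ell$ and $C\eta$, respectively. This proves item 2.

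The field (10) has linear growth, so it is complete. Along its solutions, $\dot s=\omega P(s)-(\beta+\dot\ell/\ell)s$. Since $\omega\ge0$, property (P2) shows that $U=e^{h(s)}|S\,\delta\xi|$ satisfies

$$D^+U\le-\beta'U+C\eta|\delta w|\tag{12}$$

along the variational equation. The Jacobian of the flow is block triangular. Its diagonal blocks are bounded by $K_Pe^{-\lambda t}$ and $K_Be^{-\lambda t}$. Its off-diagonal block is bounded by $C\eta e^{-\lambda t}$, because $\beta'>\lambda$. This proves item 1.

In item 3, the coupling cancels the drift at $\xi=0$ and $g_2$ vanishes there, so $z$ is a solution. Variations with $\delta w=0$ satisfy

$$\dot{\delta\xi}=(-\beta I+\omega DP(0))\delta\xi+\rho_1P(0)(-\delta y_1),\qquad-\dot{\delta y}=A(-\delta y)+\rho_2(\delta\xi_1,0,\dots,0).$$

This is a Metzler system in $(\delta\xi,-\delta y)$. Start it with $\delta y=0$ and with $\delta\xi$ equal to the eigenvector in (P3). Dropping the nonnegative coupling term gives, componentwise, $\delta\xi(T)\ge\exp\big(\int_0^T(\nu\omega-\beta)\big)\delta\xi(0)$. ∎

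Fix a smooth function $\chi$ with $0\le\chi(s)\le|s|$, $\chi(s)=0$ for $s\le0$, and $\chi(s)=s$ for $s\ge1$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $K>1$, $\lambda,H>0$ and $q\ge0$, there are smooth autonomous subsystems with $n\le6$, $m=2$ and linear couplings that satisfy Assumptions 1 and 2, and a number $\eta>0$, such that for all $0<\rho_1\le\eta$ and $\rho_2\ge0$,*

$$\Gamma_0(r)\ge\exp\big(c\,E_{\rho_1}(r/90)\big)\qquad\text{for all sufficiently large }r.$$

*Proof.* Take the profile of Lemma 1. Put $\kappa_0=(K-1)/2$ and

$$A=\lambda\begin{pmatrix}-1&\kappa_0\\0&-2\end{pmatrix},\qquad e^{At}=e^{-\lambda t}\begin{pmatrix}1&\kappa_0(1-e^{-\lambda t})\\0&e^{-\lambda t}\end{pmatrix}.$$

Let $w=(u,v)\in\mathbb R^2\times\mathbb R^2$ and $B=\operatorname{diag}(A,A)$, so that $K_B=1+\kappa_0<K$ is admissible. Choose

$$a(w)=\chi(u_1),\qquad\ell(w)^2=\frac{2H_P\,\eta\,\langle u\rangle}{H\langle w\rangle^q},\qquad\ell_*=\tfrac12(1+q)|A|,\qquad\beta=4\lambda+\ell_*.$$

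Then $|\nabla\ln\ell|\le C/\langle u\rangle$, $|D^2\ln\ell|\le C/\langle u\rangle^2$ and $\beta'\ge2\lambda$, so Lemma 2 applies. It gives

$$|D^2f_1|\le\tfrac12H\langle w\rangle^q+C\eta+C\sqrt\eta\,\langle w\rangle^{q/2}.$$

Together with item 1, this shows that Assumptions 1 and 2 hold for small $\eta$. Fix such an $\eta$.

Let $Y(t)=e^{At}(1,1)^\top$, and consider

$$\xi=0,\qquad y=v=\frac r3Y,\qquad u=\frac{\rho_1}\eta\,y.$$

Then $|z(0)|\le r$. For large $r$ we have $u_1\ge1$ on $[0,2/\lambda]$, and hence $\eta a(w)=\rho_1y_1$ there. Since $0<Y_2\le Y_1$, we also have $\langle u\rangle\le2u_1$. Therefore

$$\omega^2=\frac{H\rho_1y_1}{2H_P}\,\frac{u_1}{\langle u\rangle}\,\langle w\rangle^q\ge\frac{H\rho_1\,y_1^{\,q+1}}{4H_P}.$$

On $[1/\lambda,2/\lambda]$ we have $Y_1\ge e^{-2}K/4$, so $y_1\ge Kr/90$. Item 3 of Lemma 2 now gives

$$\ln\Gamma_0(r)\ge\frac\nu{2\lambda\sqrt{H_P}}\sqrt{H\rho_1(Kr/90)^{q+1}}-\frac{2\beta}\lambda.$$

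The bound on $\nu$ in Lemma 1 completes the proof. ∎

**Remark 1.** Take $\rho_2\le\rho_1=\rho$. Theorems 1 and 2 show that, for small gains and as $r\to\infty$, the worst case of $\ln\Gamma_\alpha(r)$ is $E_\rho(r)$ up to factors that depend only on $q$. For $q=0$ this is the formula in the abstract. The match is uniform both as $K\downarrow1$ and as $K\to\infty$.

**Theorem 3.** *Let $L>\lambda>0$, $K>1$, $H>0$ and $0<L'<L$. There is a smooth autonomous system (1) with $n=2$, $m=1$, $f_2(y)=-\lambda y$ and linear couplings such that:*

1. *Assumptions 1 and 2 hold with $q=0$, and $|Df_i|\le L$.*
2. *Both subsystems have exponential Finsler Lyapunov functions that are quadratic in the displacement, with smooth coefficients and uniform upper and lower bounds. For small gains, $W=|z|^2$ satisfies $\dot W\le-\lambda W$. Thus all hypotheses of [1, Theorem 3] hold.*
3. *For all $\rho_1>0$, $\rho_2\ge0$ and $\alpha\ge0$, there is $c>0$ such that $\Gamma_\alpha(r)\ge c\,r^{(L'+\alpha)/\lambda}$ for large $r$. In particular, (1) is not globally IES for any $\rho_1>0$.*

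*Proof.* Let $\beta=(L+\lambda)/2$. We may increase $L'$ so that $\beta<L'<L$. Choose $\varphi\in\mathcal C_c^\infty(\mathbb R)$ with

$$\varphi(0)=0,\qquad\beta-L'\le\varphi'\le\varphi'(0)=\beta+L'.$$

Use the profile (8) in (10) and (11), with $A=B=-\lambda$, $a=\chi(w)$, $\ell=\varepsilon\eta\langle w\rangle$ and $\ell_*=\lambda$. Fix $\varepsilon$ so small that $K_P<K$ and $\beta'>\lambda$. We have

$$\frac{\partial\dot\xi}{\partial\xi}=-\beta+\frac{\chi(w)}{\langle w\rangle}\varphi'(s)\in[-L',L'].$$

By Lemma 2, for small $\eta$ the first subsystem is $(K,\lambda)$-IES, $|Df_1|\le L'+C\eta\le L$, and $D^2f_1$ is bounded.

By (12), the function $V_1=\delta\xi^2/P(s)^2+\delta w^2$ satisfies $\dot V_1\le-\lambda V_1$ for small $\eta$. For the second subsystem take $V_2=\delta y^2$. Since $|\eta aP|\le C\eta|w|$, we also have $\dot W\le(-2\lambda+C\eta+2\rho)W$. This gives item 2.

For item 3, let

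$$w=w_0e^{-\lambda t},\qquad y=\eta w/\rho_1,\qquad w_0=\frac r{1+\eta/\rho_1},\qquad T=\frac{\ln w_0}\lambda.$$

On $[0,T]$ we have $w\ge1$, so item 3 of Lemma 2 applies, and

$$\nu\omega-\beta=L'-(\beta+L')\Big(1-\frac w{\langle w\rangle}\Big).$$

The last bracket is at most $1/(2w^2)$, whose integral over $[0,T]$ is at most $1/(4\lambda)$. Hence $\Gamma_\alpha(r)\ge ce^{(L'+\alpha)T}$, as required.

Finally, replace $f_1$ by $Nf_1(\cdot/N)$ with $N$ large, so that $|D^2f_1|\le H$. All other terms are linear, so this only dilates the state space and preserves the other properties. ∎

**Remark 2.** By (4) and Theorem 3, the worst value of $\limsup_{r\to\infty}\ln\Gamma_\alpha(r)/\ln r$ in this class lies between

$$\frac{L+\alpha}\lambda\qquad\text{and}\qquad\frac{L+\rho+\alpha}{\lambda-K\rho}$$

for small $\rho>0$. At $\rho=0$ it equals zero. So an arbitrarily weak coupling can produce the full Grönwall exponent, however close $K$ is to $1$.

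The dimension in Theorem 3 is minimal for autonomous systems with linear coupling.

**Theorem 4.** *Let $n=m=1$, let $g_1,g_2$ be linear, and let $f_1,f_2$ be autonomous and globally IES. Suppose that $f_1,f_2$ are both globally Lipschitz or both polynomial. Then (1) is globally IES for all sufficiently small gains.*

*Proof.* Rescale the gains so that Assumption 1 holds, and let $e_i$ be the equilibrium of $f_i$. The velocity of a solution solves the variational equation. Integrating it over $[0,\infty)$ gives $f_i(s)/(s-e_i)\le-\lambda/K$. Also $f_i'(e_i)\le-\lambda$.

By the implicit function theorem, (1) has an equilibrium that tends to $(e_1,e_2)$ as $\rho\to0$. Translate it to the origin and absorb the constant terms into the $f_i$. With $\kappa=\lambda/(2K)$ and small $\rho$, we then have $f_i'\le-\kappa$ on a fixed interval $[-\delta,\delta]$. Moreover $f_i(s)/s\le-\kappa$ for all $s\ne0$. This follows from the mean value theorem on that interval, and from the smallness of the translation outside it.

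It suffices to prove that, along all solutions,

$$\int_s^tf_1'(x(\tau))\,d\tau\le C-c(t-s)\qquad(t\ge s),\tag{13}$$

with constants independent of the solution and of the small gains. The same bound then holds for $f_2'$ by symmetry. The off-diagonal entries of the Jacobian are at most $\rho$ in size, so Grönwall's inequality gives global IES.

Put $u=\rho_1g_1(y)$, $v=\dot x$ and $j=f_1'(x)$. Then

$$\dot x=v=u-k_1x,\qquad\dot u=-k_2u+\varepsilon x,\qquad\dot v=jv+\dot u,\tag{14}$$

where $k_i(t)\ge\kappa$ and $|\varepsilon|\le\rho^2$. If $|\varepsilon|\le\kappa^2/4$, the function $Z=\max(|u|,\kappa|x|/2)$ satisfies

$$D^+Z\le-\kappa Z/2.\tag{15}$$

*Lipschitz case.* Here $k_i\in[\kappa,L]$ and $|j|\le L$. Consider (14) with arbitrary measurable coefficients in these ranges and with $(x,u)\ne0$.

First let $\varepsilon=0$. After a change of sign, either $u>0$, or $u\equiv0$ and $x<0$. The function $x$ can cross zero only upwards, $v$ can cross zero only downwards, and $v>0$ when $x\le0$. So time splits into at most three intervals.

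*(a) $x<0$.* The function $\bar v=u-\kappa x$ satisfies $\bar v\le v\le(L/\kappa)\bar v$, and

$$\frac d{dt}\ln\frac v{\bar v}=j-\frac{k_2u}v+\frac{k_2u}{\bar v}+\frac{\kappa v}{\bar v}\ge j+\kappa.$$

Hence the integral of $j+\kappa$ over any part of this interval is at most $\ln(L/\kappa)$.

*(b) $x\ge0$ and $v>0$.* If $s$ and $t\ge s+1$ lie in this interval, then

$$e^{-L}u(s)\le x(s+1)\le x(t)\le u(t)/\kappa\le e^{-\kappa(t-s)}u(s)/\kappa.$$

So the interval has bounded length.

*(c) $v\le0$.* Put $\Phi(t,s)=\exp\int_s^tj$. For $t\ge s+1$,

$$|v(t)|=\Phi(t,s)|v(s)|+\int_s^t\Phi(t,\tau)k_2u\,d\tau\ge c\,\Phi(t,s)\big(|v(s)|+u(s)\big).$$

Here $|v|+u=k_1x\ge Z$. On the other hand, (15) gives $|v(t)|\le Lx(t)\le Ce^{-\kappa(t-s)/2}Z(s)$. Thus $\Phi(t,s)\le Ce^{-\kappa(t-s)/2}$. For $t<s+1$ this bound follows from $|j|\le L$.

Together these cases give $\int_0^Tj\le C-\kappa T/2$, with $C$ depending only on $\kappa$ and $L$. Fix $T$ so that the right side is at most $-2$.

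We claim that $\int_0^Tj\le-1$ whenever $|\varepsilon|$ is small enough. Otherwise take counterexamples with $\varepsilon\to0$, normalized by $|x(0)|+|u(0)|=1$. The functions $x,u,v$ are uniformly bounded and uniformly Lipschitz on $[0,T]$. Along a subsequence they converge uniformly, and $k_1,k_2,j$ converge weak-$*$ in $L^\infty$. The limit is a nonzero solution of (14) with $\varepsilon=0$ and $\int_0^Tj\ge-1$, a contradiction.

Applying the claim on successive intervals proves (13). For $(x,u)\equiv0$, (13) follows from $f_1'(0)\le-\kappa$.

*Polynomial case.* Each $f_i$ has odd degree and a negative leading coefficient. If $f_1$ is linear, (13) is immediate. Otherwise $f_1'$ is bounded above, and $f_1'\le-\kappa$ outside a fixed set $\{\delta\le|x|\le R\}$. It suffices to bound the time spent in this set.

By (15), the time during which $\kappa\delta/2\le Z\le Z_0$ is bounded for each fixed $Z_0$. If $f_2$ is also nonlinear, then $\frac d{dt}|z|^2\le C-c|z|^4$. So $Z\le Z_0$ after one unit of time, for a fixed $Z_0$, and we are done.

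If $f_2$ is linear, then $k_2$ is constant. Enlarge $R$ so that $k_1\ge k_2+2\kappa$ for $|x|\ge R$, and take

$$Z_0\ge\max\Big(\kappa R/2,\ 1+\max_{|s|\le R}|f_1(s)|\Big).$$

When $Z>Z_0$ and $|u|=\kappa|x|/2$, we have $\frac d{dt}\ln|u/x|\ge k_1-k_2-\kappa>0$. So the times with $Z>Z_0$ and $|u|>\kappa|x|/2$ form a single interval. It contains all times with $Z>Z_0$ and $|x|\le R$. On this interval $u$ has a fixed sign and $|u|>Z_0$. Hence $x$ crosses $[-R,R]$ at most once, at speed at least $1$, which takes time at most $2R$. ∎

## V. Example

By Theorem 4, the FitzHugh–Nagumo interconnection of [1] is globally IES for all small gains. We now take the same nonlinearity $s-s^3/3+c$, with $c=6$, and make it homogeneous by adding one decaying state:

$$\dot\xi=-\xi+w^2\xi-\frac{\xi^3}3+6w^3-\rho_1y,\qquad\dot w=-w,\qquad\dot y=-3y+\rho_2\xi.\tag{16}$$

The first subsystem has state $x=(\xi,w)$. More generally, for odd $d=2k+3\ge3$ and $x=(\xi,w,v)$, consider

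$$\begin{aligned}\dot\xi&=-\xi+(\xi^2+w^2+v^2)^k\Big(w^2\xi-\frac{\xi^3}3+6w^3\Big)-\rho_1y,\\ \dot w&=-w,\qquad\dot v=-v,\qquad\dot y=-d\,y+\rho_2\xi.\end{aligned}\tag{17}$$

For $d=3$ the variable $v$ decouples, and deleting it gives (16).

**Theorem 5.** *The isolated subsystems of (17) are globally IES with rate $1$. For all $\rho_1>0$ and $\rho_2\ge0$, there is $c>0$ such that*

$$\ln\Gamma_0(r)\ge c\,r^{(d-1)/3}\qquad\text{for large }r.$$

*For (16), with $0<\alpha<1$ and small gains with $\rho_1>0$, we have $cr^{2/3}\le\ln\Gamma_\alpha(r)\le Cr^{2/3}$ for large $r$.*

*Proof.* *Isolated subsystems.* Put $p=\xi-3w$. When $\rho_1=0$, the first equation of (17) becomes

$$\dot p=-p-p\,Q(p,w,v),\qquad Q=\tfrac13(\xi^2+w^2+v^2)^k(\xi^2+3\xi w+6w^2).$$

The two quadratic forms are positive definite in $(p,w,v)$ and in $(p,w)$, respectively. Hence

$$Q(p',w,v)\le CQ(p,w,v)\ \text{ for }|p'|\le|p|,\qquad|\nabla_{(w,v)}Q|\le CQ/|p|.\tag{18}$$

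By homogeneity, $p(t)=e^{-t}X(\tau)$, where $\tau=(1-e^{-(d-1)t})/(d-1)$ and

$$\frac{dX}{d\tau}=-X\,Q(X,w_0,v_0),\qquad X(0)=p_0.$$

For $p_0\ne0$, the point $X$ lies between $0$ and $p_0$, and $\tau=\int_X^{p_0}ds/(sQ(s))$, where we suppress $w_0,v_0$. Differentiating this identity and using (18) gives

$$\Big|\frac{\partial X}{\partial p_0}\Big|=\frac{XQ(X)}{p_0Q(p_0)}\le C,$$

$$|\nabla_{(w_0,v_0)}X|\le|X|Q(X)\,\Big|\int_X^{p_0}\frac{|\nabla_{(w,v)}Q(s)|}{|s|\,Q(s)^2}ds\Big|\le C|X|\int_{|X|}^\infty\frac{ds}{s^2}=C.$$

These bounds extend to $p_0=0$ by continuity. So the flow of the first subsystem is $Ce^{-t}$-Lipschitz. The second subsystem is linear, with rate $d\ge1$.

*Lower bound.* The set $\{\xi=0,\ \rho_1y=6w^3(w^2+v^2)^k\}$ is invariant for (17). On it, variations with $\delta w=\delta v=0$ satisfy a planar linear system with trace $w^2(w^2+v^2)^k-1-d$. Liouville's formula on $[0,1]$ gives

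$$\ln|D\phi_0(1,z(0))|\ge c\,w_0^2(w_0^2+v_0^2)^k-C.$$

Take $v_0=r/2$ and $w_0=c_1r^{(1-2k)/3}$, where $c_1=c_1(\rho_1)$ is so small that $|z(0)|\le r$ for $r\ge1$. The right side is then at least $cr^{(d-1)/3}-C$. The same argument without $v$ applies to (16).

*Upper bound for (16).* By Step 1 of Theorem 1, $|z(t)|\le C_1r$ for $r\ge1$ and small gains. While $|w|^3\ge C_1r$, the ratio $s=\xi/w$ satisfies

$$\dot s=w^2\big(s-s^3/3+6-\rho_1y/w^3\big)\ge4w^2\qquad\text{whenever }|s|\le1.$$

So the integral of $\max(w^2-\xi^2,0)$ over this period is at most $\frac12$. Its integral over all later times is at most $\frac12(C_1r)^{2/3}$.

The symmetric part of the $(\delta\xi,\delta y)$ block of the Jacobian has eigenvalues at most $-1+\rho+\max(w^2-\xi^2,0)$. This block is forced by $(2w\xi+18w^2)\delta w$, which has size at most $Cr^2e^{-2t}|\delta w(0)|$. Variation of constants gives $\Gamma_\alpha(r)\le Cr^2\exp(Cr^{2/3})$ when $\rho\le1-\alpha$. ∎

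**Remark 3.** Consider autonomous polynomial globally IES subsystems with linear coupling that lose global IES at arbitrarily small gains. Among these, (16) has the least dimension, by Theorem 4. It also has the least degree. Indeed, affine subsystems keep global IES under weak linear coupling, and every globally IES field $f$ of degree at most two is affine.

To see the last claim, let $f^{(2)}$ be the quadratic part of $f$. The fields $N^{-2}f(N\cdot)$ have $K$-Lipschitz forward flows and converge to $f^{(2)}$. So $\dot x=f^{(2)}(x)$ is forward complete and has a $K$-Lipschitz flow fixing the origin. By Euler's identity, $x(t)+tf^{(2)}(x(t))$ solves its variational equation, whence $|f^{(2)}(x(t))|\le2K|x(0)|/t$. As for any even field, $s\mapsto-x(t-s)$ is also a solution. Therefore $|f^{(2)}(x(0))|\le K|f^{(2)}(x(t))|\to0$ as $t\to\infty$, and $f^{(2)}=0$.

## VI. Conclusion

The global theorem of [1] cannot be strengthened from WIES to IES, even for smooth autonomous systems with three states and linear coupling. Under Assumptions 1 and 2, for small gains and large radii, the logarithm of the worst overshoot has order $E_\rho(r)$. If the subsystems are also $L$-Lipschitz with $L>\lambda$, the worst overshoot is polynomial, with limiting exponent $(L+\alpha)/\lambda$.

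One question is left open. For autonomous polynomial subsystems of odd degree $d\ge3$, Theorem 1 with $q=d-2$ and Theorem 5 place the worst growth exponent of $\ln\Gamma_\alpha(r)$ between $(d-1)/3$ and $(d-1)/2$. We do not know its value.
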